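# Optimal screening for additive errors-in-variables models in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gene expression studies record many features with error, and their effects on an outcome need not be linear. We determine how many observations are needed to screen a nonparametric additive model whose $p$ dependent covariates are observed with Gaussian error. Suppose that at most $s$ components are non-zero, each has size bounded away from zero and smoothness $\alpha$, and the regressions between covariates have smoothness $\gamma$. The minimax sample size for sure screening is then $\exp\{\Theta(s^{a_1})\}\log p$, where $a_1=\min\{1/\alpha,2/(\alpha+\gamma)\}$. Exact selection, or screening to $O(s)$ variables, adds a term $\exp\{\Theta(s^{a_2})\}$, where $a_2=\min\{1/\alpha,3/(\alpha+\gamma)\}$. Thus measurement error brings the curse of dimensionality back into additive models, and for $\gamma>\alpha$ it makes screening superpolynomially easier than selection. The upper bounds are attained by explicit procedures that need no marginal signal condition. The lower bounds hold even for nearly linear components. For ordinary smooth errors in a periodic model, we also find the exact order of the sample size in ultrahigh dimensions.

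## 1 Introduction

A microarray experiment gives noisy readings of thousands of genes, of which only a few are thought to affect the outcome. An analyst usually begins by discarding most of the genes, hoping to lose none of the important ones. At that stage little is known about the shapes of the effects, so it matters how much a screening guarantee depends on linearity.

We study this question in the additive errors-in-variables (EIV) model

$$
Y=\mu+\sum_{j\in S}f_j(X_j)+\varepsilon,\qquad W=X+U. \tag{1}
$$

The data are $n$ independent copies of $(Y,W)$. The covariate vector $X\in\mathbb R^p$ is unobserved and has an unknown distribution, while the error $U$ has a known distribution. The functions $f_j$ are unknown and satisfy $\mathbb Ef_j(X_j)=0$. The set $S$ of important variables has at most $s$ elements.

For linear $f_j$, corrected penalized estimators succeed with a sample size polynomial in $s$ and $\log p$ (Loh and Wainwright, 2012; Belloni et al., 2017; Datta and Zou, 2017). Building on Fan and Lv (2008), Nghiem et al. (2023) developed much faster corrected marginal procedures. They proved screening consistency under a lower bound on the marginal signals, and selection consistency under an additional partial orthogonality condition. They left the nonparametric case open. Chen (2019) ranks covariates by a corrected distance correlation. Li et al. (2026) use corrected forward regression to find marginally weak variables in a partially linear model, where the contaminated covariates still enter linearly.

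Without measurement error, additivity avoids the curse of dimensionality (Stone, 1985). Sparse additive models can be estimated and screened with polynomial sample sizes (Meier et al., 2009; Fan et al., 2011; Raskutti et al., 2012), whereas selection for general regression functions needs a sample exponential in $s$ (Comminges and Dalalyan, 2012). With measurement error, Fan and Truong (1993) found the optimal rates for one covariate, and Han and Park (2018) studied additive models in fixed dimension. The logarithmic rates caused by Gaussian errors do not by themselves obstruct screening, because a component of constant size only has to be resolved to constant accuracy. Indeed, independent covariates can be screened with polynomially many observations. To our knowledge, the sample size needed for dependent covariates was unknown.

In this paper we find it, up to constants in the exponent. It is governed by

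$$
a_1=\min\Big\{\frac1\alpha,\frac2{\alpha+\gamma}\Big\},\qquad a_2=\min\Big\{\frac1\alpha,\frac3{\alpha+\gamma}\Big\},
$$

where $\alpha$ and $\gamma$ measure the smoothness of the components and of the dependence. Sure screening takes $\exp\{\Theta(s^{a_1})\}\log p$ observations, so the number of important variables can only be polylogarithmic in $n$. Selection takes a further $\exp\{\Theta(s^{a_2})\}$. When $\gamma>\alpha$, there is therefore a wide range of sample sizes at which screening to $n^{o(1)}$ variables is possible although no method can select the model.

Section 2 describes the procedures and their guarantees. Section 3 gives matching lower bounds and treats ordinary smooth errors, and Section 4 lists what remains open. The proofs are in Appendix A.

We write $\|V\|$ for the standard deviation of a random variable $V$, $\phi$ for the standard normal density, and $h_l$ for the orthonormal Hermite polynomials. Positive constants $c,C$ may change between lines. They depend only on the fixed parameters $\alpha,\gamma,L,\sigma,\nu,K$ introduced below, as do the constants in $O$, $\Theta$ and $\asymp$. All results assume that $s$ exceeds such a constant.

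## 2 Corrected polynomial screening procedures

Let $\mathcal V_j$ be the space of centered polynomials in $X_j$ of degree at most $k$. For a function $g$ of $X_j$, put $\mathrm{err}_k(g)=\min_{P\in\mathcal V_j}\|g-P\|$. We fix $\alpha\ge1$, $\gamma\ge0$ and $L\ge1$, and impose five conditions.

- **(C1)** $\mathbb E(\varepsilon\mid X)=0$ and $\mathbb E\varepsilon^4\le(Ls)^2$. The error $U\sim N(0,\Sigma_u)$ is independent of $(X,\varepsilon)$, and $\Sigma_u$ is known with diagonal entries at most $L$.
- **(C2)** Each $X_j$ has a density between $L^{-1}e^{-Lx^2}$ and $Le^{-x^2/L}$.
- **(C3)** For $j\in S$, we have $\|f_j\|\ge1/L$, $\mathbb Ef_j^4\le L^4$, and $\mathrm{err}_k(f_j)\le Lk^{-\alpha/2}$ for all $k\ge1$.
- **(C4)** All square integrable $g_j=g_j(X_j)$ satisfy $L^{-1}\sum_j\|g_j\|^2\le\|\sum_jg_j\|^2\le L\sum_j\|g_j\|^2$.
- **(C5)** For $i\ne j$, $k\ge1$ and square integrable $g=g(X_j)$, we have $\mathrm{err}_k\{\mathbb E(g\mid X_i)\}\le Lk^{-\gamma/2}\|g\|$.

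Condition (C1) permits arbitrary correlation between the measurement errors. The approximation rate in (C3) is that of a function with $\alpha$ derivatives that are square integrable under the Gaussian majorant in (C2). In particular, linear functions are included. Condition (C4) is the additive version of a bounded condition number.

Condition (C5) says that regressions between covariates have $\gamma$ derivatives in the same sense, and it is vacuous for $\gamma=0$. Gregory et al. (2021) use a related condition without measurement error. A standardized Gaussian design with a well-conditioned correlation matrix satisfies (C2), (C4) and (C5) for every $\gamma$ and a suitable $L$; see Guo and Zhang (2022) and Appendix A.3. None of the conditions bounds a marginal signal from below.

Both procedures use corrected covariances. For a polynomial $P$, let $\tilde P(w)=\mathbb EP(w+\mathrm iU)$. Then $\mathbb E\{\tilde P(W)\mid X,Y\}=P(X)$, a classical correction (Stefanski, 1989). Hence two independent observations $(Y,W)$ and $(Y',W')$ give the unbiased estimates

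$$
\begin{gathered}
\tfrac12\{\widetilde{PQ}(W)+\widetilde{PQ}(W')-\tilde P(W)\tilde Q(W')-\tilde P(W')\tilde Q(W)\},\\
\tfrac12(Y-Y')\{\tilde P(W)-\tilde P(W')\}
\end{gathered}\tag{2}
$$

of $\mathrm{Cov}(P,Q)$ and $\mathrm{Cov}(Y,P)$.

We let $P$ and $Q$ range over the polynomials $h_l(\sqrt{2L}\,x_j)$ with $1\le l\le k$, and compute (2) on disjoint pairs of observations. For a failure probability $\eta\le1/4$, we divide the pairs into $\lceil8\log(2p^2k^2/\eta)\rceil$ blocks and take the median of the block means. Bilinear extension defines $\widehat{\mathrm{Cov}}$ and $\widehat{\mathrm{Var}}$. If a quadratic form needed below is not positive definite, the procedure returns the empty set.

### 2.1 Corrected neighborhood screening

Define the corrected marginal signals and canonical correlations

$$
\hat r_{0j}=\max_Q\widehat{\mathrm{Cov}}(Y,Q),\qquad \hat r_{ij}=\max_{P,Q}\widehat{\mathrm{Cov}}(P,Q),
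$$

where $P\in\mathcal V_i$ and $Q\in\mathcal V_j$ have estimated variance at most one. The procedure starts with marginal screening and then repeatedly adds neighbors:

$$
\mathcal Q_0=\{j:\hat r_{0j}\ge s^{-2}\},\qquad
\mathcal Q_{\ell+1}=\mathcal Q_\ell\cup\{j:\hat r_{ij}\ge s^{-2}\text{ for some }i\in\mathcal Q_\ell\}.
$$

Take $k=\lceil C_1s^{a_1}\rceil$, and let $\hat{\mathcal Q}$ be the set reached after $\lceil C_1\log s\rceil$ rounds. For error-free linear models, the idea of recovering cancelled signals through a dependence graph appears in Jin et al. (2014) and He et al. (2019).

**Theorem 1.** *Assume (C1)–(C5), and let $C_1$ be a sufficiently large constant. If $n\ge\exp(Cs^{a_1})\log(p/\eta)$, then*

$$
\mathbb P\big(\hat{\mathcal Q}\supseteq S\ \text{ and }\ |\hat{\mathcal Q}|\le s^{C\log s}\big)\ge1-\eta .
$$

The bound on $|\hat{\mathcal Q}|$ does not involve $p$, and it is at most $\exp\{C(\log\log n)^2\}$. No joint model is fitted. Only the rows $i\in\hat{\mathcal Q}$ of $(\hat r_{ij})$ are needed, so the cost is $np\,s^{O(\log s)}$ operations.

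### 2.2 Corrected forward selection

The second stage applies forward regression (Wang, 2009; Li et al., 2026) to polynomials in the retained variables. It uses an independent sample of size $n'$ and the degree $k=\lceil C_2s^{a_2}\rceil$, with $|\hat{\mathcal Q}|$ in place of $p$. For $T\subseteq\hat{\mathcal Q}$, let $\mathcal V_T=\sum_{j\in T}\mathcal V_j$ and

$$
\hat F(T)=\max_{g\in\mathcal V_T}\{2\widehat{\mathrm{Cov}}(Y,g)-\widehat{\mathrm{Var}}(g)\}. \tag{3}
$$

Starting from $T=\emptyset$, add the variable that increases $\hat F$ most, as long as the increase is at least $c_1=1/(8L^4)$. Let $\hat S$ contain the variables whose components in the final fit have estimated standard deviation at least $1/(3L)$.

**Theorem 2.** *In the setting of Theorem 1, let $C_2$ be a sufficiently large constant. If $n'\ge\exp(Cs^{a_2})\log(1/\eta)$, then $\mathbb P(\hat S=S)\ge1-2\eta$.*

The two exponents arise as follows. Correcting polynomials of degree $k$ costs $e^{Ck}$ observations. Truncating the $s$ components biases each normal equation by at most a constant times $sk^{-(\alpha+\gamma)/2}$. Screening tolerates a small constant bias in every equation, whereas solving the equations can multiply that bias by $\sqrt s$. Both effects are also bounded by the total size of the discarded terms, which is of order $\sqrt s\,k^{-\alpha/2}$.

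## 3 Optimality of the procedures

### 3.1 Gaussian measurement errors

Fix $\Sigma_u=\sigma^2I$ with $0<\sigma^2\le L$. Let $n^*(d)$ be the smallest sample size at which some rule returns at most $d$ variables and retains $S$ with probability at least $3/4$, under every distribution satisfying (C1)–(C5). The rule may be randomized and may know $s$ and all the fixed parameters. An exact selection rule gives such a rule with $d=s$.

**Theorem 3.** *Let $L$ exceed a constant $L_0(\alpha,\gamma)$, and fix $K\ge1$.*

*(a) If $s\le d\le p/16$, then $n^*(d)\ge\exp(cs^{a_1})\log(p/d)$.*

*(b) If $d\le Ks$ and $p\ge s^2$, then $n^*(d)\ge\exp(cs^{a_2})$.*

*(c) If $\gamma>\alpha$, $d\le s^{c\log s}$ and $p\ge s^{\log s}$, then $n^*(d)\ge\exp(Ks^{a_1})$.*

*These bounds hold even if $\varepsilon\sim N(0,1)$ is independent of $X$, every marginal density is $\{1+O(1/s)\}\phi$, and every $f_j$ is uniformly within $s^{-c}$ of an affine function.*

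Together, Theorems 1–3 give

$$
n^*(d)=
\begin{cases}
\exp\{\Theta(s^{a_1})\}\log p, & s^{C\log s}\le d\le\sqrt p,\\[2pt]
\exp\{\Theta(s^{a_1})\}\log p+\exp\{\Theta(s^{a_2})\}, & s\le d\le Ks,\ \ p\ge s^2 .
\end{cases}
$$

The second line is also the minimax sample size for exact selection. There are three regimes.

| Smoothness of the dependence | Screening exponent $a_1$ | Selection exponent $a_2$ |
|---|---|---|
| $\gamma\le\alpha$ | $1/\alpha$ | $1/\alpha$ |
| $\alpha<\gamma\le2\alpha$ | $2/(\alpha+\gamma)$ | $1/\alpha$ |
| $\gamma>2\alpha$ | $2/(\alpha+\gamma)$ | $3/(\alpha+\gamma)$ |

For example, when $\alpha=1$ and $\gamma=2$, screening is exponential in $s^{2/3}$ and selection is exponential in $s$. Part (c) shows that the size of the screening set in Theorem 1 is also optimal, up to the constant in its exponent, when $\gamma>\alpha$ and $(\log s)^2\le\log p\le\exp(s^{a_1})$.

Hiding high frequencies behind measurement error is the standard device in deconvolution lower bounds (Fan and Truong, 1993). Here we make many small oscillations cancel a large linear effect. About $s/2$ components each carry an oscillation, and the phases of the corresponding covariates depend slightly on one further important covariate. The oscillations then cancel that covariate's contribution to $Y$, while measurement error erases the phases. An arbitrarily small departure from linearity therefore suffices to lose the polynomial sample sizes of the linear theory.

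### 3.2 Ordinary smooth measurement errors

Cancellation also matters for rougher errors. We show this in the periodic model that is customary in deconvolution. Each $X_j$ is uniform on $\mathbb T=\mathbb R/2\pi\mathbb Z$, the joint law is unknown, and $W=X+U$ modulo $2\pi$. The $U_j$ are iid and independent of $(X,\varepsilon)$, with known Fourier coefficients satisfying $|\varphi(l)|\asymp|l|^{-\nu}$ for $l\neq0$. Wrapped Laplace errors have $\nu=2$.

Write $|g|_t^2=\sum_{l\ne0}|l|^{2t}|g_l|^2$, where $g_l$ are the Fourier coefficients of $g$. We keep (C4) and replace the other conditions by

$$
\mathbb E(\varepsilon\mid X)=0,\quad\mathbb E\varepsilon^2\le Ls,\quad\|f_j\|\ge1/L,\quad|f_j|_\alpha\le L\quad(j\in S),
$$

$$
|\mathbb E\{g(X_j)\mid X_i=\cdot\}|_\gamma\le L\|g\|\quad(i\ne j).
$$

**Theorem 4.** *In this model, let $L\ge L_0(\alpha,\gamma)$, $\log p\ge s^C$ and $s\le d\le\sqrt p$. Then*

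$$
n^*(d)\asymp s^{1+a_1\max(\nu-\alpha,\,0)}\log p,
$$

*and exact selection is possible with a sample size of the same order.*

The order is thus $s\log p$ exactly when $\nu\le\alpha$, that is, when the components are smooth enough to absorb the deconvolution.

## 4 Conclusion

We have found the minimax sample sizes for screening and for selection in additive models with Gaussian measurement error, up to constants in the exponents. Neither is polynomial in the number of important variables. When the dependence is smoother than the components, screening succeeds at sample sizes where selection is impossible, so its benefit is statistical as well as computational.

These are worst-case results. The procedures use $s$, $\alpha$, $\gamma$ and $L$, their constants are conservative, and we have not studied them numerically. The constants in the exponents remain open. So does the exponent for screening sizes between $Ks$ and $s^{c\log s}$ when $\gamma>\alpha$, and the ordinary smooth problem when $\log p$ is small relative to $s$.

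# Appendix

## A Technical proofs

Let $\Pi_j$ be the orthogonal projection onto $\mathcal V_j$. Put $f_j=0$ for $j\notin S$, and write

$$
f=\sum_jf_j,\qquad\bar f_j=\Pi_jf_j,\qquad\bar f_T=\sum_{j\in T}\bar f_j,\qquad H=f-\bar f_S .
$$

Conditions (C3) and (C4) give $\|f_j\|\le L$ and $\|f\|^2\le L^3s$. For the degrees used in Section 2 and large $s$, we have $\|\bar f_j\|\ge3/(4L)$ on $S$. For every additive function $D=\sum_jD_j$ and every index set $T$, (C4) gives

$$
\sum_{j\in T}\|D_j\|\le\sqrt{L|T|}\,\|D\|. \tag{4}
$$

### A.1 Proof of Theorem 1

We begin with two lemmas.

**Lemma 1.** *If $n\ge C^ks^8\log(p/\eta)$, then with probability at least $1-\eta$, for all $i,j$, $P\in\mathcal V_i$ and $Q\in\mathcal V_j$,*

$$
|\widehat{\mathrm{Cov}}(P,Q)-\mathrm{Cov}(P,Q)|\le s^{-3}\|P\|\|Q\|,\qquad
|\widehat{\mathrm{Cov}}(Y,P)-\mathrm{Cov}(Y,P)|\le s^{-3}\|P\|.
$$

*Proof.* Let $U'$ be an independent copy of $U$. Since $\mathbb Ee^{t^\top(U+\mathrm iU')}=1$ for all $t$, every polynomial satisfies $\mathbb EP(x+U+\mathrm iU')=P(x)$. Thus the statistics (2) are unbiased.

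By (C1) and (C2), the variable $V=\sqrt{2L}(W_j+\mathrm iU_j')$ has $L^r$ norm at most $C\sqrt r$ for $r\ge1$. The identity $\sqrt{l!}\,h_l(x)=\mathbb E(x+\mathrm iZ)^l$, with $Z\sim N(0,1)$, shows that $h_l(V)$ has $L^4$ norm at most $(C\sqrt l)^l/\sqrt{l!}\le C^l$. Also, $Y-\mu$ has $L^4$ norm at most $Cs$. By the Jensen and Cauchy–Schwarz inequalities, each statistic in (2) has variance at most $C^ks^2$.

For $N$ iid variables with variance $v$, the median of $\lceil8\log(1/\eta')\rceil$ block means has error at most $C\{v\log(1/\eta')/N\}^{1/2}$ with probability at least $1-\eta'$ (Lugosi and Mendelson, 2019). By a union bound, all of the at most $2p^2k^2$ basis covariances have error at most $cs^{-3}/k$, with $c$ as small as we wish.

Finally, the lower bound in (C2) gives

$$
\Big\|\sum_{l=1}^kb_lh_l(\sqrt{2L}X_j)\Big\|^2\ge L^{-1}\sqrt{\pi/L}\sum_lb_l^2 .
$$

The coefficients of $P$ therefore have $\ell_1$ norm at most $C\sqrt k\|P\|$, and the lemma follows by bilinearity. ∎

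The second lemma uses the product of two approximation errors, as in semiparametric series estimation (Donald and Newey, 1994).

**Lemma 2.** *(a) Every square integrable $V$ satisfies $\sum_j\|\Pi_jV\|^2\le L\|V\|^2$.*

*(b) Every $D\in\mathcal V_T$ satisfies*

$$
|\mathrm{Cov}(H,D)|\le C\min\big\{\sqrt s\,k^{-\alpha/2},\ s\sqrt{|T|}\,k^{-(\alpha+\gamma)/2}\big\}\|D\| .
$$

*Proof.* Part (a) follows from

$$
\sum_j\|\Pi_jV\|^2=\mathrm{Cov}\Big(V,\sum_j\Pi_jV\Big)\le\|V\|\Big(L\sum_j\|\Pi_jV\|^2\Big)^{1/2}.
$$

The first bound in (b) holds because $\|H\|^2\le L^3sk^{-\alpha}$. For the second, note that $H_i=f_i-\bar f_i$ is orthogonal to $\mathcal V_i$. Hence $\mathrm{Cov}(H_i,D_i)=0$, and for $j\ne i$,

$$
|\mathrm{Cov}(H_i,D_j)|\le\|H_i\|\,\mathrm{err}_k\{\mathbb E(D_j\mid X_i)\}\le L^2k^{-(\alpha+\gamma)/2}\|D_j\| .
$$

Sum over $i\in S$ and $j\in T$, and apply (4). ∎

We now work on the event of Lemma 1, whose sample size requirement holds by assumption. Let $r_{0j}$ and $r_{ij}$ be the population versions of the screening statistics. Since $r_{ij}\le1$ and $r_{0j}\le C\sqrt s$, all the estimation errors are $O(s^{-5/2})$. Thus a statistic above the threshold has population value at least $s^{-2}/2$, and one below it has population value at most $2s^{-2}$.

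**Step 1: size.** Lemma 2(a) with $V=f$ gives $\sum_jr_{0j}^2\le Cs$. Applying it to an orthonormal basis of $\mathcal V_i$ gives $\sum_jr_{ij}^2\le Lk\le Cs$. So $|\mathcal Q_0|\le Cs^5$, and each variable has at most $Cs^5$ neighbors. Therefore $|\mathcal Q_\ell|\le(Cs^5)^{\ell+1}$, which proves the size bound.

**Step 2: coverage.** We show that the sets $M_\ell=S\setminus\mathcal Q_\ell$ shrink geometrically. This resembles the decay of inverses of band matrices (Demko et al., 1984).

Suppose that $M=M_{\ell+1}$ is non-empty, and put $D=\bar f_M$. Then

$$
\|D\|^2=\mathrm{Cov}(f,D)-\mathrm{Cov}(\bar f_{S\cap\mathcal Q_\ell},D)-\mathrm{Cov}(H,D)-\mathrm{Cov}(\bar f_{M_\ell\setminus M},D).
$$

No element of $M$ belongs to $\mathcal Q_0$ or neighbors $\mathcal Q_\ell$. By (4), the first two terms together have absolute value at most $2s^{-2}(1+Ls)\sqrt{L|M|}\,\|D\|$. By Lemma 2(b) and the choice of $k$, the third is at most $CC_1^{-1/2}\sqrt{|M|}\,\|D\|$, with $C$ independent of $C_1$. By (C4), the fourth is at most $L^{3/2}(|M_\ell|-|M|)^{1/2}\|D\|$.

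On the other hand, (C4) gives $\|D\|\ge\frac34L^{-3/2}\sqrt{|M|}$. For large $C_1$ and $s$, it follows that

$$
\tfrac12L^{-3/2}\sqrt{|M|}\le L^{3/2}(|M_\ell|-|M|)^{1/2}.
$$

Hence $|M_{\ell+1}|\le|M_\ell|/(1+L^{-6}/4)$. Since $|M_0|\le s$, no important variable is missing after $\lceil C_1\log s\rceil$ rounds. ∎

### A.2 Proof of Theorem 2

Condition on a first stage that satisfies the conclusion of Theorem 1. Since $\log|\hat{\mathcal Q}|\le C(\log s)^2$, Lemma 1 applies to the second sample and the variables in $\hat{\mathcal Q}$. We work on its event.

Let $g_T$ be the projection of $f$ onto $\mathcal V_T$, and put $F(T)=\|g_T\|^2\le L^3s$. The population version of the criterion in (3) is $F(T)-\|g-g_T\|^2$. When $|T|\le2L^3s/c_1+1$, Lemma 1 and (4) bound its estimation error by $Cs^{-2}(\|g\|^2+\|g\|)$. The maximizer $\hat g_T$ has a non-negative estimated criterion, so $\|\hat g_T\|\le C\sqrt s$. Consequently

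$$
|\hat F(T)-F(T)|=O(1/s),\qquad\|\hat g_T-g_T\|^2=O(1/s). \tag{5}
$$

By induction, every accepted step increases $F$ by at least $c_1/2$, and there are at most $2L^3s/c_1$ steps.

Let $T$ be the final set. Adding any $j\in\hat{\mathcal Q}\setminus T$ increases $F$ by at most $2c_1$. Therefore $|\mathrm{Cov}(f-g_T,P)|\le\sqrt{2c_1}\|P\|$ for all $P\in\mathcal V_j$. Put $M=S\setminus T$ and $D=\bar f_S-g_T$, so that $D_j=\bar f_j$ on $M$. Since $f-g_T$ is orthogonal to $\mathcal V_T$,

$$
\|D\|^2=\sum_{j\in M}\mathrm{Cov}(f-g_T,D_j)-\mathrm{Cov}(H,D).
$$

We have $|S\cup T|\le Cs$. For large $C_2$, Lemma 2(b) thus bounds the last term by $\frac18L^{-3/2}\|D\|$. Using (4), (C4) and $c_1=1/(8L^4)$, we obtain

$$
\tfrac34L^{-3/2}\sqrt{|M|}\le\|D\|\le\tfrac12L^{-3/2}\sqrt{|M|}+\tfrac18L^{-3/2}.
$$

This forces $M=\emptyset$. It then gives $\|D_j\|\le\sqrt L\|D\|\le1/(8L)$ for all $j$.

The components of $g_T$ therefore have standard deviation at least $5/(8L)$ on $S$ and at most $1/(8L)$ elsewhere. By (5), (C4) and Lemma 1, the threshold $1/(3L)$ separates the two groups. ∎

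### A.3 Proof of Theorem 3

Let $r=\lceil\max(\alpha,\gamma)\rceil$. We use two facts about Hermite expansions.

**(B1)** Suppose that $X_j$ has density at most $2\phi$, that $R\ge1$, and that $\sup|g^{(l)}|\le BR^l$ for $0\le l\le r$. Then

$$
\mathrm{err}_k(g)\le CB\min(1,R/\sqrt k)^r\le CB(R^2/k)^{a/2}\qquad(0\le a\le r).
$$

For $k\ge\max(r,R^2)$, this follows from $h_l'=\sqrt l\,h_{l-1}$ and Parseval's identity for $g^{(r)}$. For smaller $k$, use $\sup|g|\le B$.

**(B2)** If $Z,Z'$ are jointly standard normal with correlation $\rho$, then $\mathbb E\{h_l(Z)\mid Z'\}=\rho^lh_l(Z')$ by Mehler's formula. In particular, $\|\mathbb E\{g(Z)\mid Z'\}\|\le|\rho|\,\|g(Z)\|$.

**The construction.** Densities on $\mathbb T$ are taken with respect to the uniform law. Fix three smooth functions:

- $\psi$ is $2\pi$-periodic, with $\psi(\theta)=\theta$ on $[-2,2]$;
- $w:\mathbb T\to[0,1]$ is supported in $[-1,1]$ and has mean $2\bar w>0$;
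- $\chi:\mathbb R\to\mathbb R$ is odd, has bounded derivatives, equals $x$ on $[-1,1]$, and satisfies $|\chi(x)|\le\min(|x|,2)$.

Let $m=\lfloor s/2\rfloor$ and $A=\{1,\dots,m\}$. The covariates outside $A$ form a vector $V\sim N(0,\Sigma)$, where $\Sigma$ has unit diagonal and eigenvalues in $[1/2,3/2]$. Given $R,\tau\ge1$ and vectors $\beta,\Delta\in\mathbb R^{p-m}$, put

$$
b=R^{-\alpha},\qquad z=\Delta^\top V,\qquad\bar z=R\tau\,\chi\Big(\frac z{R\tau}\Big),\qquad u(N)=\frac{\bar z}{b\max(N,\bar wm)} .
$$

Independently of $V$, draw iid pairs $(\Theta_i^0,B_i)$ for $i\in A$, where $\Theta_i^0$ is uniform on $\mathbb T$ and $B_i$ is Bernoulli with conditional mean $w(\Theta_i^0)$. Set

$$
N=\sum_{i\in A}B_i,\qquad\Theta_i=\Theta_i^0+B_i\,u(N).
$$

Given these variables, draw the $X_i$, $i\in A$, independently from the standard normal law conditioned on $RX_i\equiv\Theta_i \pmod{2\pi}$. With independent $\varepsilon\sim N(0,1)$, let

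$$
Y=\sum_{i\in A}\{X_i-b\psi(RX_i)\}+(\beta+\Delta)^\top V+\varepsilon .
$$

After centering the components, this is a model of the form (1). Let $P_\Delta$ be the law of $(Y,W)$.

**Lemma 3.** *There is a constant $c_0>0$ with the following property. Suppose that $\beta+\Delta$ has at most $s/2$ non-zero entries, all in $[1/2,3/2]$. Suppose also that $\Delta^\top\Sigma\Delta\le\tau^2$, $\max_j|(\Sigma\Delta)_j|\le\lambda$, $R\ge\log s$, and*

$$
\tau R^\alpha\le c_0\sqrt s,\qquad\lambda R^{\alpha+\gamma}\le s,\qquad\tau^2R^{2\alpha+\gamma}\le s^2. \tag{6}
$$

*Then the model satisfies (C1)–(C5) for $L\ge L_0(\alpha,\gamma)$, and its marginal densities are $\{1+O(1/s)\}\phi$. Moreover, the total variation distance $\mathrm{TV}(P_\Delta,P_0)$ and the divergence $\mathrm{KL}(P_\Delta\,\|\,P_0)$ are at most $Cs^2e^{-cR^2}$.*

*Proof.* Put $t=\tau/(bm)$. Since $\alpha,\tau\ge1$, (6) gives

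$$
t\sqrt m\le2c_0,\qquad Rt\le4c_0^2,\qquad\lambda/(bm)+t^2\le CR^{-\gamma}. \tag{7}
$$

In particular, $|u(\cdot)|\le2Rt/\bar w\le1$ when $c_0$ is small. We also have $|u(\cdot)|\le Ct|z|/\tau$. In Steps 1 and 2, the constants depend only on $\alpha$ and $\gamma$.

**Step 1: the phase densities.** Given $V$ and $N'=N-B_i$, the density of $\Theta_i$ is

$$
1-w(\theta)+w\{\theta-u(N'+1)\}. \tag{8}
$$

Average over $N'$, which is independent of $V$, and apply Taylor's theorem. The density given $V$ is

$$
q(\theta\mid V)=1-\kappa\bar z\,w'(\theta)+O(t^2z^2/\tau^2), \tag{9}
$$

where $0\le\kappa\le C/(bm)$ is non-random and the remainder is bounded in $C^r(\mathbb T)$. Since $\mathbb E\bar z=0$, the marginal density is $q=1+O(t^2)$ in $C^r$.

Now let $i\ne i'$ belong to $A$. Put $N''=N-B_i-B_{i'}$, $u_1=u(N''+1)$, $u_2=u(N''+2)$ and $w^c=1-w$. Given $V$ and $N''$, the density of $(\Theta_i,\Theta_{i'})$ is

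$$
w^c(\theta)w^c(\theta')+w(\theta-u_1)w^c(\theta')+w^c(\theta)w(\theta'-u_1)+w(\theta-u_2)w(\theta'-u_2).
$$

This equals one at $u_1=u_2=0$, and $\mathbb Eu_1=\mathbb Eu_2=0$. The unconditional joint density is therefore $q_2=1+O(t^2)$ in $C^r(\mathbb T^2)$.

The density of $X_i$ is $\phi(x)q(Rx)/\omega(Rx)$, where $\omega(\theta)=\sum_{l\in\mathbb Z}e^{-l^2R^2/2+\mathrm il\theta}$. It equals $\{1+O(1/s)\}\phi(x)$, which gives (C2). Condition (C1) is immediate. Condition (C3) follows from $b\to0$ and from (B1) applied to $b\psi(Rx)$.

**Step 2: conditions (C4) and (C5).** Let $i\in A$. The variable $X_i$ determines $\Theta_i$, and given $\Theta_i$ it is independent of all other covariates. For centered $G=G(V)$, it follows that $\mathbb E(G\mid X_i)$ is the function $\mathbb E\{Gq(\theta\mid V)\}/q(\theta)$ evaluated at $\theta=RX_i$. By (9), its $C^r$ norm in $\theta$ is at most

$$
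C\{|\mathrm{Cov}(G,\bar z)|/(bm)+t^2\|G\|\}\le Ct\|G\|. \tag{10}
$$

We check (C5) for the four kinds of pairs, taking $g$ centered and $j,j'\notin A$.

*Regression of $g(X_j)$ on $X_i$.* Fact (B2) gives $\|\mathbb E(\bar z\mid X_j)\|\le|\mathrm{Cov}(z,X_j)|\le\lambda$. By (7), the left side of (10) is then at most $CR^{-\gamma}\|g\|$. Apply (B1).

*Regression of $g(X_{i'})$ on $X_i$, where $i'\in A$.* Put $g^\circ(\theta')=\mathbb E(g\mid\Theta_{i'}=\theta')$. The regression is

$$
\int g^\circ(\theta')\{q_2(\theta,\theta')/q(\theta)-q(\theta')\}\,d\theta'
$$

at $\theta=RX_i$. Its $C^r$ norm in $\theta$ is at most $Ct^2\|g\|\le CR^{-\gamma}\|g\|$. Apply (B1).

*Regression of $g(X_i)$ on $X_j$.* By (8), $\mathbb E(g\mid V)$ is a function of $z/\tau$ whose derivatives of orders $0,\dots,r$ are bounded by $C\|g\|$. We can write $z/\tau=\rho X_j+Z'$, with $|\rho|\le1$ and $Z'$ independent of $X_j$. So $\mathbb E(g\mid X_j=x)$ obeys the same derivative bounds in $x$. Apply (B1) with $R=1$.

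*Regression of $g(X_{j'})$ on $X_j$.* The correlation is at most $1/2$ in absolute value. By (B2), the approximation error is at most $2^{-k}\|g\|\le Ck^{-\gamma/2}\|g\|$.

For (C4), let $G=\sum_{j\notin A}g_j$. By (B2), the covariance matrix of $\{h_l(X_j)\}_{j\notin A}$ is the entrywise $l$th power of $\Sigma$. The Schur product theorem places its eigenvalues in $[1/2,3/2]$. Hence $\|G\|^2$ lies between $1/2$ and $3/2$ times $\sum_{j\notin A}\|g_j\|^2$.

The bounds above give $|\mathrm{Cov}(g_i,G)|\le Ct\|g_i\|\|G\|$ and $|\mathrm{Cov}(g_i,g_{i'})|\le Ct^2\|g_i\|\|g_{i'}\|$. The cross terms involving $A$ thus total at most $C(t\sqrt m+t^2m)\sum_j\|g_j\|^2$ in absolute value. By (7), condition (C4) holds when $c_0$ is small.

**Step 3: total variation.** The event $\{|z|\le R\tau,\ N\ge\bar wm\}$ fails with probability at most $2e^{-R^2/2}+e^{-cm}$. This is at most $Ce^{-cR^2}$, because $R^2\le s$. On this event, every shifted phase stays where $\psi$ is linear, so

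$$
b\sum_i\psi(\Theta_i)=b\sum_i\psi(\Theta_i^0)+bNu(N)=b\sum_i\psi(\Theta_i^0)+z.
$$

The term $z$ therefore cancels from the response:

$$
Y=\Big(\sum_{i\in A}X_i+\varepsilon\Big)-b\sum_{i\in A}\psi(\Theta_i^0)+\beta^\top V. \tag{11}
$$

Next let $Z\sim N(0,1)$ be independent of $(U,\varepsilon)$. Given $(Z+U_i,Z+\varepsilon)$, the variable $Z$ is normal with variance $v=1/(2+\sigma^{-2})$. By its Fourier series, the conditional density of $RZ$ modulo $2\pi$ is $1+O(e^{-vR^2/2})$ uniformly. By Bayes' formula, conditioning on any value of this phase changes the law of $(Z+U_i,Z+\varepsilon)$ by at most $Ce^{-cR^2}$ in total variation.

Condition on $(V,\Theta^0,B)$, and replace $X_1,\dots,X_m$ by independent standard normal variables one at a time. At the $i$th replacement, the vector $(W_A,\sum_{l\in A}X_l+\varepsilon)$ is a function of $(X_i+U_i,X_i+\varepsilon)$ and of variables independent of that pair. Its conditional law is therefore within $Cme^{-cR^2}$ of one fixed Gaussian law.

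Together with (11), this puts $P_\Delta$ within $Cse^{-cR^2}$ of a law that does not depend on $\Delta$. The same holds for $P_0$, so $\mathrm{TV}(P_\Delta,P_0)\le Cse^{-cR^2}$.

**Step 4: divergence.** Given $V$, the joint density of the phases is a sum over the $2^m$ values of $B$ of products of numbers in $[0,1]$. So the likelihood ratio of $(X,Y)$ against the model with $\Delta=0$ is at most $2^m\exp(z\varepsilon+z^2/2)$.

Let $\Lambda=dP_\Delta/dP_0$. The function $x\log_+^2x$ is convex, so data processing gives

$$
\int\Lambda\log_+^2\Lambda\,dP_0\le C(m+\tau^2)^2\le Cs^2.
$$

For $\Lambda>1$, we have $\Lambda\log\Lambda\le(\Lambda-1)\log\Lambda+(\Lambda-1)$. By the Cauchy–Schwarz inequality,

$$
\mathrm{KL}(P_\Delta\,\|\,P_0)\le\mathrm{TV}^{1/2}\Big(\int\Lambda\log_+^2\Lambda\,dP_0\Big)^{1/2}+\mathrm{TV}\le Cs^2e^{-cR^2}.\qquad∎
$$

In each application below, $R$ is a constant times a positive power of $s$. The last assertion of Theorem 3 then follows from the construction.

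**Proof of part (a).** Take $\Sigma=I$, $\beta=0$, $\tau=\lambda=1$ and $R=cs^{a_1/2}$. Let $\Delta$ be the coordinate vector of an index $j\notin A$. Condition (6) holds for small $c$.

Consider a rule that returns at most $d$ variables. Under $P_0^n$, some $j\notin A$ is retained with probability at most $d/(p-m)\le2d/p$. A successful rule retains this $j$ with probability at least $3/4$ under the corresponding $P_\Delta^n$. Data processing for this event gives

$$
n\,\mathrm{KL}(P_\Delta\,\|\,P_0)\ge\tfrac34\log\frac p{2d}-\log2\ge\tfrac14\log\frac pd . \tag{12}
$$

Lemma 3 now proves (a).

**Proof of parts (b) and (c).** Arrange some coordinates of $V$ in disjoint blocks, indexed by the nodes of a tree of depth $J$. Blocks at depth $l$ have size $m_l=m_J\varrho^{J-l}$, where $m_J$ and $\varrho\ge16$ are powers of two and $m_0\le s/4$. A block at depth $l<J$ has one child for each of the $m_l-1$ non-constant rows of the Sylvester–Hadamard matrix of order $m_l$.

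For an edge $e$, let $x_e$ be its row placed on the parent block, and let $y_e$ be the indicator of the child block. Normalize both to unit length. These vectors, taken over all edges, are orthonormal. Hence

$$
\Sigma=I-\tfrac12\sum_e(x_ey_e^\top+y_ex_e^\top)
$$

has unit diagonal and eigenvalues in $[1/2,3/2]$, and it satisfies $\Sigma(2x_e+y_e)=\frac32x_e$.

Let $\beta$ be the indicator of the root block. For a path $e_1,\dots,e_J$ from the root to a leaf, put

$$
\Delta=\sum_{l=1}^J\sqrt{m_l}\,(2x_{e_l}+y_{e_l}).
$$

The support of $\beta+\Delta$ is the union of the blocks on the path, which has size at most $2m_0\le s/2$. Its non-zero entries are within $2/\sqrt\varrho\le1/2$ of one. Moreover,

$$
\max_j|(\Sigma\Delta)_j|=\tfrac32\varrho^{-1/2}=:\lambda,\qquad\Delta^\top\Sigma\Delta=3\sum_{l\ge1}m_l\le4m_1=:\tau^2 .
$$

There are $M=\prod_{l<J}(m_l-1)$ disjoint leaf blocks. If $d\le m_JM/2$, some leaf block is retained in full with probability at most $1/2$ under $P_0^n$. A successful rule retains it with probability at least $3/4$ under the corresponding $P_\Delta^n$. Thus $n\,\mathrm{TV}(P_\Delta,P_0)\ge1/4$. Whenever (6) holds and the tree fits among the $p-m$ coordinates, we conclude that

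$$
n^*(d)\ge e^{cR^2}/(Cs^2)\qquad\text{for }d\le m_JM/2, \tag{13}
$$

with constants that do not depend on $K$.

For (b), take $J=1$. Let $m_0$ be the largest power of two not exceeding $s/4$, and let $m_1$ be the smallest power of two that is at least $32K$. Then $m_1M/2\ge Ks$, and the tree uses $O(s)$ coordinates. Here $\tau=O(1)$ and $\lambda=O(s^{-1/2})$. Since $\alpha a_2\le1$ and $(\alpha+\gamma)a_2\le3$, condition (6) holds for $R=cs^{a_2/2}$ with $c$ small. So (13) proves (b).

For (c), we have $a_1=2/(\alpha+\gamma)$, and $\zeta=(1-\alpha a_1)/2$ lies in $(0,1/2)$. Take $R=K's^{a_1/2}$, with $K'$ so large that the right side of (13) exceeds $\exp(Ks^{a_1})$. Choose a constant $\varrho$ with $\lambda(K')^{\alpha+\gamma}\le1$, which gives the second condition in (6).

Set $m_J=1$ and $J=\lfloor\zeta\log s/\log\varrho\rfloor$. Then $\tau^2\le m_0\le s^\zeta$. Hence $\tau^2R^{2\alpha}=o(s)$ and $R^\gamma=O(s)$, which give the other two conditions in (6). The tree uses at most $(J+1)m_0^{J+1}\le s^{\log s}-m$ coordinates. It has $M\ge\varrho^{J(J-1)/2}\ge2s^{c\log s}$ leaves. So (13) proves (c). ∎

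### A.4 Proof of Theorem 4

Put $v=s^{1+a_1\max(\nu-\alpha,0)}$. Since the marginals are uniform, Fourier truncation is an orthogonal projection. The proof of Lemma 2 applies to truncation at frequency $R$, with $R$ in place of $\sqrt k$.

**Step 1: a population algorithm.** Let $g_T$ minimize $\|f-g\|$ over sums $g=\sum_{j\in T}g_j$ of centered functions with $|g_j|_\alpha\le L$. Put $D=f-g_T$, and for a constant $l_0$ define

$$
\rho_j(T)=\max_{1\le l\le l_0}|\mathrm{Cov}(D,e^{\mathrm ilX_j})|.
$$

Suppose that $M=S\setminus T$ is non-empty. Then $\|D\|\ge c\sqrt{|M|}$ by (C4). The constraint set is convex and contains $\sum_{j\in T}f_j$, so optimality gives

$$
\|D\|^2\le\sum_{j\in M}\mathrm{Cov}(D,f_j)\le C\sum_{j\in M}\rho_j(T)+Cl_0^{-\alpha}\sqrt{|M|}\,\|D\| .
$$

Here we split each $f_j$ at frequency $l_0$ and used $\sum_l|f_{jl}|\le C$, which holds because $\alpha\ge1$. For large $l_0$, it follows that some $j\notin T$ has $\rho_j(T)\ge3c_2$, for a constant $c_2>0$.

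Conversely, if $j\notin T$ and $\rho_j(T)\ge c_2$, adding a small sinusoid in $X_j$ decreases $\|D\|^2$ by a positive constant. By Lemma 2(a), at most $Cs$ indices satisfy this inequality. Call $T$ reachable if it arises from $\emptyset$ by successively adding such indices. Reachable sets have size at most $Cs$, and there are at most $(Cs)^{Cs}$ of them. This family of sets is deterministic.

**Step 2: the upper bound.** The variable $e^{\mathrm ilW_j}/\varphi(l)$ is conditionally unbiased for $e^{\mathrm ilX_j}$. Products over distinct coordinates are also unbiased, and the covariances within a coordinate are known.

Use $s^C$ observations and medians of means to estimate the covariances of these exponentials with each other and with $Y$, up to frequency $s^3$. With probability at least $7/8$, the errors are at most $s^{-4}$ for all coordinates that occur in reachable sets.

Let $\hat g_T$ minimize $\widehat{\mathrm{Var}}(g)-2\widehat{\mathrm{Cov}}(Y,g)$ over the constraint set, restricted to frequencies up to $s^3$. Both the frequency restriction and the estimation error change the criterion by $O(s^{-2})$. By convexity of the population problem, $\|\hat g_T-g_T\|=O(1/s)$ for every reachable $T$.

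Now truncate $\hat g_T$ at frequency $R=C_3s^{a_1/2}$. By Lemma 2(b), this changes each covariance defining $\rho_j(T)$ by at most $c_2/3$ when $C_3$ is large. Let $\tilde g_T(W)$ be the corrected version of the truncated fit. Its components are conditionally independent given $X$, and each $W_i$ is uniform. Hence

$$
\|Y-\tilde g_T(W)\|^2\le Cs+Cs\max_{1\le l\le R}l^{2\nu-2\alpha}\le Cv .
$$

For $j\notin T$ and $l\le l_0$, estimate the covariance of this residual with the bounded variable $e^{\mathrm ilW_j}/\varphi(l)$, using medians of means on a fresh sample. By a union bound, $Cv(\log p+s\log s)$ observations estimate all the $\rho_j(T)$, over reachable $T$ and $j\notin T$, to within $c_2$ with probability at least $7/8$.

Add variables one at a time while some estimate is at least $2c_2$. By Step 1, this visits only reachable sets and stops with $T\supseteq S$. At that point $g_T=f$, so thresholding the components of $\hat g_T$ recovers $S$. The total sample size is $O(v\log p+s^C)$, which is $O(v\log p)$ under the assumption on $p$.

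**Step 3: the lower bound.** Keep $m$ and $A$ as in Appendix A.3. For an integer $R\ge2$, put

$$
b=R^{-\alpha},\qquad t=2/(bm),\qquad g(x)=\sin x-b\sin Rx.
$$

The covariates outside $A$ are independent and uniform. Let $z=\sin X_j$ under $P_j$, where $j\notin A$, and let $z=0$ under $P_0$. Given the covariates outside $A$, draw iid pairs $(X_i,\xi_i)\in\mathbb T\times\{-6,6\}$ for $i\in A$, with density

$$
(1+tz\sin Rx)\big[1+\xi\{g(x)+z/m\}/36\big] \tag{14}
$$

relative to the uniform law. Let $Y=\sum_{i\in A}\xi_i$. Then $\mathbb E(Y\mid X)=\sum_{i\in A}g(X_i)+z$, and the noise variance is at most $36m$.

All marginals are uniform. The only non-constant pair densities under $P_j$ are $1+t\sin x_j\sin Rx_i$ and $1+\frac12t^2\sin Rx_i\sin Rx_{i'}$. If $R\le cs^{a_1/2}$ with $c$ small, then $t\sqrt m$ is small and $tR^\gamma\le1$. So (14) is a density and all the conditions of Section 3.2 hold.

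Since $tb\sin^2Rx=(1-\cos2Rx)/m$, the difference between (14) and its value at $z=0$ is

$$
tz\sin Rx+\frac\xi{36}\Big\{\frac zm\cos2Rx+tz\Big(\sin x+\frac zm\Big)\sin Rx\Big\}.
$$

This contains only the frequencies $R-1$, $R$, $R+1$ and $2R$, with coefficients $O(t)$. After convolution with the error law, it is $O(tR^{-\nu})$ uniformly. The density at $z=0$ is at least $1/2$ both before and after convolution. Bounding the divergence of each pair $(W_i,\xi_i)$ by its chi-squared divergence, and using data processing, gives

$$
\mathrm{KL}(P_j\,\|\,P_0)\le Cmt^2R^{-2\nu}\le Cs^{-1}R^{2\alpha-2\nu}.
$$

Choose $R=\lfloor cs^{a_1/2}\rfloor$ if $\nu>\alpha$, and $R=2$ otherwise. The right side is then at most $C/v$. Inequality (12) and $d\le\sqrt p$ give $n^*(d)\ge cv\log p$. ∎
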